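\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\W}{\mathcal{W}_n}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Beyond the Factor of Two: The Exact Gain of Model Averaging\\[2mm]
over Model Selection for Nested Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small ABSTRACT}
\noindent
For nested least squares models and in-sample risk, \citet{xz} proved that oracle model averaging (MA) can at most halve the risk of oracle model selection (MS). We extend this comparison to the risk of predicting a new observation under random design, and find that the factor of two is the low-dimensional limit of a larger constant. For a class of designs that includes all centered Gaussian designs, we determine the largest possible ratio of the two oracle risks exactly, at every sample size $n$ and for every nested family. It can be as large as $\{1/2+o(1)\}\log n$, so nested MA can improve the order of the risk. We also give necessary and sufficient conditions for the improvement to be negligible, of constant order, or unbounded. No ordering or decay condition on the coefficients is needed, and the errors may be heteroscedastic and autocorrelated. The results hold asymptotically for nonlinear regression functions when the leverages concentrate. For Gaussian data, a feasible MA procedure realizes the gain against every selection rule.

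\vskip 3mm\noindent
{\it Some key words:} Leverage, model averaging, model selection, oracle risk, random design.

\section{Introduction}

Given several candidate regressions, model selection (MS) keeps one fit, whereas model averaging (MA) takes a convex combination of the fits. Classical optimality theory treats them separately. A selection criterion is compared with the best single model \citep{li}, and a weight criterion with the best combination \citep{hansen}. To choose between MS and MA, one also needs to know how far apart these two oracles are.

\citet{py} began this comparison for orthonormal series. \citet{xz} treated general nested linear models with heteroscedastic and autocorrelated errors. Assuming that the groups of predictors are ordered by importance, they proved that the oracle MA risk is at least half of the oracle MS risk. They also showed that, with enough candidates, the improvement is substantial when importance decays slowly and negligible when it decays fast. For homoscedastic errors, \citet{gcy} removed the ordering and decay conditions, and obtained necessary and sufficient conditions and a sharp finite-sample bound. \citet{bcy} showed that non-nested candidates can improve the order of the risk.

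These nested comparisons concern the error at fixed design points. The error at a new point behaves differently when the number of predictors is comparable to $n$. For one Gaussian regression it was computed by \citet{bf}. For averages, \citet{ak} and \citet{cjz} derived its limit in linear models whose dimensions are proportional to $n$, and used it to choose weights. To our knowledge, the largest gain of MA over MS for this risk has not been determined. We study both risks in one framework and obtain the following results.

\begin{description}
\item[(i)] We find the exact worst-case ratio of the oracle MS risk to the oracle MA risk (Theorem~\ref{t1}). For Gaussian predictors and models of sizes $1,\ldots,p$, the out-of-sample constant is
\[
\frac{p\,\Gamma_n}{n-1-(n-1-p)\Gamma_n},\qquad
\Gamma_n=1+\sum_{k=n-p}^{n-2}\frac1{2k-1}.
\]
Its limit exceeds two if $p/n\to c\in(0,1)$, and it diverges if $p/n\to1$.
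\item[(ii)] We characterize the gain at each individual regression function (Theorems~\ref{t2} and~\ref{t3}), and also for discrete weights (Theorem~\ref{t6}). These results apply in the setting of \citet{xz} without their Assumptions 1--6.
\item[(iii)] We extend the comparison to misspecified regressions, using an approximation with small relative error uniformly over all weights (Theorem~\ref{t4}). We also show that the gain can be realized from data (Theorem~\ref{t5}).
\end{description}

Section~2 states the questions. Section~3 compares MS with MA, and Section~4 treats discrete weights. Section~5 gives two examples and Section~6 some open problems. All theorems and lemmas are proved in the Appendix.

\section{Model Setting and Questions}

We observe predictors $\x_i\in\mathbb{R}^p$ and responses
\[
y_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $\bm\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^\top$ has mean zero and covariance matrix $\Om$. Let $1\le\nu_1<\cdots<\nu_M=p<n$. Model $m$ uses the vector $\x_{i,m}$ of the first $\nu_m$ predictors. Its design matrix $\X_m$ is assumed to have full column rank almost surely, and $\mathbf P_m$ is its hat matrix. The mean $\mu_i$ need not be linear in $\x_i$ and may depend on omitted variables. There are two settings.

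\begin{description}
\item[Setting F] (Fixed design, in-sample risk). The $\x_i$ and $\mu_i$ are nonrandom and $\Om$ is positive definite. The error of model $m$ is the vector $e_m=\mathbf P_m\bm y-\bm\mu$. This is the risk studied by \citet{xz}.
\item[Setting R] (Random design, out-of-sample risk). The pairs $(\x_i,\mu_i)$, $i=0,1,\ldots,n$, are independent and identically distributed (iid), have finite second moments, and are independent of $\bm\varepsilon$. Either $\Om$ is diagonal, or $\x_0$ and $-\x_0$ have the same distribution. Put $\sigma^2=\tr(\Om)/n\ge0$ and
\begin{equation}\label{zeta}
\zeta_m=1+\x_{0,m}^\top(\X_m^\top\X_m)^{-1}\x_{0,m},
\end{equation}
and assume $E\zeta_M<\infty$. The error of model $m$ is the scalar $e_m=\x_{0,m}^\top(\X_m^\top\X_m)^{-1}\X_m^\top\bm y-\mu_0$.
\end{description}

Let $\W$ be the unit simplex in $\mathbb R^M$. In both settings the risk of MA is
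\[
R_n(\w)=E\Big\|\sum_m w_me_m\Big\|^2=\sum_{m,l}w_mw_lK(m,l),\qquad K(m,l)=E(e_m^\top e_l),
\]
and the risk of model $m$ is $R_n(m)=K(m,m)$. Let $m_n^*$ and $\w_n^*$ be any minimizers over $\{1,\ldots,M\}$ and $\W$. We assume $R_n(m_n^*)>0$ and write
\[
G_n=R_n(m_n^*)/R_n(\w_n^*),\qquad \Delta_n=R_n(m_n^*)-R_n(\w_n^*).
\]
The following are quantitative forms of Questions Q1, Q2 and Q4 of \citet{xz}.
\begin{itemize}
\item[Q1.] How large can $G_n$ be, and when does it diverge?
\item[Q2.] Exactly when is $\Delta_n$ negligible relative to $R_n(m_n^*)$?
\item[Q3.] How much of the gain remains if the weights must be multiples of $1/N$?
\end{itemize}

All quantities may depend on $n$, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity, and $a_n\sim b_n$ means that it tends to one.

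\section{Comparisons of MS and MA Procedures}

\subsection{Inflation Factors}

We attach to each model a variance $V_m$, an inflation factor $b_m$ and an approximation error $B_m$. In Setting R, let $u_m$ be the residual of the population least squares projection of $\mu_0$ on $\x_{0,m}$. Define
\[
\begin{array}{llll}
\text{Setting F:}& V_m=\tr(\mathbf P_m\Om),& b_m=1,& B_m=\bm\mu^\top(\mathbf I-\mathbf P_m)\bm\mu;\\[1mm]
\text{Setting R:}& V_m=\sigma^2(b_m-1),& b_m=E\zeta_m,& B_m=Eu_m^2.
\end{array}
\]
For centered Gaussian predictors with any nonsingular covariance matrix and $p\le n-2$, the mean of the inverse Wishart distribution gives
\begin{equation}\label{gauss}
b_m=\frac{n-1}{n-1-\nu_m}.
\end{equation}
The exact results for Setting R use the next assumption. It is dropped in Subsection~3.3.

\begin{description}
\item[Assumption 1.] For every $m$, $E(u_m\mid\x_{0,m})=0$ and $E(u_m^2\mid\x_{0,m})=B_m$.
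\end{description}

Call $\x_0=\mathbf A\bm z$ an {\it innovation design} if $\mathbf A$ is lower triangular and invertible and $\bm z$ has independent coordinates with mean zero and variance one. Every nonsingular centered Gaussian design is of this type. For an innovation design, Assumption~1 holds whenever $\mu_0$ is a linear function of $\x_0$ plus an independent centered term.

\begin{lemma}\label{l1}
In both settings, $b_m$, $V_m$ and $V_m/b_m$ are non-decreasing in $m$. In Setting F, and in Setting R under Assumption~1,
\begin{equation}\label{prod}
K(m,l)=V_m+b_mB_l,\qquad m\le l.
\end{equation}
\end{lemma}

Formula \eqref{prod} is standard in Setting F. In Setting R it is a finite-sample form of the limits in \citet[Theorem 2.3]{ak} and \citet[Theorem 3.3]{cjz}. The reduction of $\Om$ to its trace by a symmetry of the design appears in \citet{ll}.

We say that a risk function has {\it product form} if its matrix $K$ is positive semi-definite and satisfies \eqref{prod} with the above $V_m$ and $b_m$ and with some numbers $B_m\ge0$, not necessarily monotone. The inequalities in Theorems~\ref{t1}--\ref{t3} and~\ref{t6} use only this property.

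\subsection{A Comparison of Oracle Optimal MS and MA}

Define
\[
\Gamma_n=1+\sum_{m=1}^{M-1}\frac{b_{m+1}-b_m}{b_{m+1}+b_m},\qquad
\phi(t)=\frac{(t-1)(1+\frac12\log t)}{t-1-\frac12\log t},\quad t>1.
\]
The function $\phi$ is strictly increasing, with $\phi(1+)=2$ and $\phi(t)=1+\frac12\log t+o(1)$ as $t\to\infty$.

\begin{theorem}[\textbf{Answer to Question Q1: the largest gain}]\label{t1}
The following hold for every $n$.
\begin{itemize}
\item[(i)] In Setting F, $G_n\le 2V_M/(V_1+V_M)$. For every design and every $\Om$, equality holds for some linear mean.
\item[(ii)] In Setting R under Assumption~1,
\begin{equation}\label{main}
G_n\le \overline G_n:=\frac{\Gamma_n(b_M-1)}{b_M-\Gamma_n}.
\end{equation}
Equality holds if $\sigma^2>0$ and
\begin{equation}\label{ext}
B_m=\sigma^2(b_M/b_m-1),\qquad m=1,\ldots,M.
\end{equation}
For every innovation design, some linear mean satisfies \eqref{ext}.
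\item[(iii)] In Setting R under Assumption~1, $G_n\le\Gamma_n$ if $\sigma^2=0$, and otherwise
\[
G_n\le\phi\big(b_M\wedge\{1+R_n(m_n^*)/\sigma^2\}\big).
\]
\end{itemize}
\end{theorem}

Part (i) is Theorem 1 of \citet{xz} with the best constant and without their assumptions; compare \citet{gcy} for homoscedastic errors. The main new statement is part (ii). By part (iii), the factor of two is recovered in the limit if $b_M\to1$ or $R_n(m_n^*)/\sigma^2\to0$. A diverging gain requires both quantities to diverge, and Example~5.1 shows that it then can occur.

To describe the gain at a given mean, sort the models into the {\it scales}
\[
I_j=\{m:2^j\le b_m<2^{j+1}\},\qquad j=0,1,\ldots.
\]
Sums over $j$ run over the nonempty scales. Setting F has just one scale. Under \eqref{gauss}, a new scale begins each time $n-1-\nu_m$ is halved. Put
\[
\rho_j=\min_{m\in I_j}R_n(m),\qquad H_n=\sum_j\frac{R_n(m_n^*)}{\rho_j}.
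\]

\begin{theorem}[\textbf{Answer to Question Q1: the order of the gain}]\label{t2}
In Setting F, and in Setting R under Assumption~1,
\[
H_n/5\le G_n\le4H_n.
\]
Hence $R_n(\w_n^*)=o\{R_n(m_n^*)\}$ if and only if $H_n\to\infty$.
\end{theorem}

Thus the reciprocal of the oracle risk is $\max_j1/\rho_j$ for MS, and is of order $\sum_j1/\rho_j$ for MA.

For Question Q2, define
\[
g_m=\{R_n(m_n^*)-K(m,m_n^*)\}\vee0,\qquad
\Lambda_n=\sum_j\max_{m\in I_j}\frac{g_m^2}{R_n(m_n^*)R_n(m)}.
\]
A model contributes to $\Lambda_n$ when its risk is moderate and its error differs appreciably from that of the best model. In Setting F, $g_m=V_{m_n^*}-V_m$ for $m\le m_n^*$, and $g_m=B_{m_n^*}-B_m$ otherwise.

\begin{theorem}[\textbf{Answer to Question Q2}]\label{t3}
In Setting F, and in Setting R under Assumption~1,
\[
\frac{\Lambda_n}{80}\wedge\frac12\le\frac{\Delta_n}{R_n(m_n^*)}\le6\Lambda_n^{1/4}.
\]
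Hence $\Delta_n=o\{R_n(m_n^*)\}$ if and only if $\Lambda_n\to0$, and $\Delta_n\asymp R_n(m_n^*)$ if and only if $\liminf\Lambda_n>0$.
\end{theorem}

This criterion replaces the sufficient conditions in Theorems 3--4 of \citet{xz}. Beyond the setting of \citet{gcy}, it covers arbitrary groups, heteroscedastic and autocorrelated errors, and out-of-sample risk.

\subsection{A Comparison under Misspecification}

Assumption~1 typically fails for a nonlinear mean. We replace it by a condition on the design alone and a moment bound.

\begin{description}
\item[Assumption 2.] With $q=\log n$, the quantity $\delta_n=\max_m\|\zeta_m/b_m-1\|_q$ satisfies $\delta_n^2\log n\to0$.
\item[Assumption 3.] $\|\mu_0\|_4<\infty$, and $\|\mu_0\|_4^2\le n^{\alpha}R_n(m_n^*)$ for a constant $\alpha\ge0$.
\end{description}

The leverage of $\x_{0,m}$ among all $n+1$ points is $1-1/\zeta_m$, so Assumption~2 says that the leverages concentrate. See \citet{mourtada} for the role of $E\zeta_m$ in the risk of one least squares fit. Since $R_n(m_n^*)\ge V_1\ge\sigma^2/n$, Assumption~3 holds if $\|\mu_0\|_4/\sigma$ grows at most polynomially.

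\begin{theorem}\label{t4}
In Setting R, suppose that Assumptions 2--3 hold.
\begin{itemize}
\item[(i)] There is a risk function $R_n^\circ$ of product form such that
\[
\sup_{\w\in\W}\left|\frac{R_n(\w)}{R_n^\circ(\w)}-1\right|=O(\delta_n\sqrt{\log n}).
\]
Consequently, $G_n\le\{1+o(1)\}\overline G_n$ and $G_n\asymp H_n$. The two equivalences in Theorem~\ref{t3} hold with $\Lambda_n$ computed from $R_n^\circ$.
\item[(ii)] If also $\delta_n^2b_M\to0$, the supremum still tends to zero when $R_n^\circ$ is defined by \eqref{prod} with $B_m=Eu_m^2$. In particular, $G_n\sim\overline G_n$ if $\sigma^2>0$ and \eqref{ext} holds.
\end{itemize}
\end{theorem}

The error is relative, so the theorem remains informative when the oracle risks tend to zero. It also covers an arbitrary iid sample $(\x_i,y_i)$ satisfying Assumptions 2--3 with $\mu_i=y_i$ and $\Om=\mathbf 0$, including conditionally heteroscedastic responses. In that case $R_n$ is the total mean squared prediction error, and Theorem~\ref{t1}(iii) gives $G_n\le\{1+o(1)\}\Gamma_n$. The proof replaces each leverage by a common value, an idea that comes from generalized cross-validation \citep{cw}.

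Assumption~2 allows $p$ to be close to $n$.

\begin{lemma}\label{l2}
Let $\x_0=\mathbf A\bm z$ with $\mathbf A$ invertible. Suppose the coordinates of $\bm z$ are iid from a fixed sub-Gaussian distribution with mean zero, variance one and bounded density. Put $k=n-p$. Assumption~2 holds in each of the following cases.
\begin{itemize}
\item[(i)] $\mathbf A$ is lower triangular and $k/\log^2n\to\infty$. Then $\delta_n^2=O(k^{-1}\log n)$.
\item[(ii)] $k/(\sqrt n\log n)\to\infty$. Then $\delta_n^2=O(k^{-2}n\log n)$.
\end{itemize}
\end{lemma}

\subsection{A Comparison of Specific MS and MA Procedures}

In Setting R, let $L_n(\w)$ be the conditional expectation of $(\sum_mw_me_m)^2$ given the training sample, and define $L_n(m)$ in the same way. Every selection rule has loss at least $\min_mL_n(m)$. With $b_m$ as in \eqref{gauss}, let $\hat\w_n$ minimize over $\W$ the criterion
\[
C_n(\w)=\sum_{m,l}w_mw_l\,b_{m\wedge l}\,\hat a_{m\vee l},\qquad
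\hat a_m=\frac{\|(\mathbf I-\mathbf P_m)\bm y\|^2}{n-\nu_m}.
\]
At the vertices of $\W$ this is the selection criterion of \citet{bf}. A related regularized weight criterion is given by \citet{cjz}.

\begin{theorem}\label{t5}
In Setting R, let $(\x_0,\mu_0)$ be centered Gaussian and let $\bm\varepsilon$ have distribution $N(\bm0,\sigma^2\mathbf I)$ with $\sigma^2>0$. Suppose that $E\mu_0^2\le n^\alpha\sigma^2$ for a constant $\alpha$, that $(n-p)/\log^3n\to\infty$, and that $\liminf R_n(m_n^*)/\sigma^2>0$. Then
\[
\frac{L_n(\hat\w_n)}{R_n(\w_n^*)}\xrightarrow{p}1,\qquad
\frac{\min_mL_n(m)}{R_n(m_n^*)}\xrightarrow{p}1.
\]
Hence $\min_mL_n(m)/L_n(\hat\w_n)=G_n\{1+o_p(1)\}$.
\end{theorem}

The last condition of the theorem excludes only the regime in which Theorem~\ref{t1}(iii) restores the factor of two.

\section{Comparisons of MAs with Different Weight Sets}

Let $\W(N)$ consist of the vectors in $\W$ whose entries are multiples of $1/N$, as in \citet{hansen}, and let $\w_{n,N}^*$ minimize $R_n$ over this set. Let $H_{n,N}$ be the sum of the $N$ largest terms of $H_n$, or of all terms if there are fewer than $N$.

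\begin{theorem}[\textbf{Answer to Question Q3}]\label{t6}
In Setting F, and in Setting R under Assumption~1, for every $N\ge1$,
\[
\frac{H_{n,N}}{80}\le\frac{R_n(m_n^*)}{R_n(\w_{n,N}^*)}\le4H_{n,N}.
\]
Hence $R_n(\w_{n,N}^*)/R_n(\w_n^*)\asymp H_n/H_{n,N}$, with universal constants.
\end{theorem}

In Setting F discretization costs at most a constant factor, in agreement with \citet{xz}. In Setting R every fixed $N$ loses a diverging factor when $G_n\to\infty$, while $N\ge1+\log_2b_M$ always gives the optimal order.

\section{Two Examples}

\noindent\textbf{Example 5.1 (Equal coefficients).}
Let $\x_0$ be standard Gaussian in $\mathbb R^p$ with $p\le n-2$, and let $\nu_m=m$. Take $\mu_0=\sum_{j=1}^px_{0j}$ and $\sigma^2=n-1-p$. Then $B_m=p-m$ satisfies \eqref{ext}, and every model has risk $p$. On the other hand,
\[
R_n(\w_n^*)=\frac{n-1}{\Gamma_n}-(n-1-p),\qquad
\Gamma_n=1+\sum_{k=n-p}^{n-2}\frac1{2k-1}.
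\]
For $n=6$ and $p=4$ this already gives $G_n=704/349>2$. Since $\Gamma_n=1+\frac12\log\{n/(n-p)\}+O\{1/(n-p)\}$,
\[
G_n=\overline G_n\sim
\begin{cases}
\phi\{1/(1-c)\}>2,& p/n\to c\in(0,1),\\
\frac12\log\{n/(n-p)\},& p/n\to1.
\end{cases}
\]
Together with Theorem~\ref{t1}(iii), this shows that for Gaussian predictors and $\nu_m=m$, the two oracle risks have the same order uniformly over linear means and noise levels if and only if $\limsup p/n<1$. If $p=n-\lceil\log^4n\rceil$ and the errors are iid Gaussian, Theorem~\ref{t5} gives
\[
\frac{\min_mL_n(m)}{L_n(\hat\w_n)}=\Big\{\frac12+o_p(1)\Big\}\log n.
\]

\medskip
\noindent\textbf{Example 5.2 (Rare points of high leverage).}
Without Assumption 1 or 2, two nested models can give a gain of order at least $n$. Let $n\ge6$, $\nu_1=1$ and $\nu_2=2$. Let $z_1,z_2$ and the errors be independent standard Gaussian variables. Independently, let $s$ equal $\pm(n/\pi)^{1/2}$ with probability $\pi/2$ each and zero otherwise, where $\pi\in(0,1)$. Put
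\[
\x_0=(z_1+s,\ z_1+z_2)^\top,\qquad\mu_0=z_1+2z_2.
\]
A coefficient vector $(c_1,c_2)$ has loss $nc_1^2+(c_1+c_2-1)^2+(c_2-2)^2$.

Suppose first that $s=0$ throughout the training sample. The estimate of $c_1$ then has mean $1$ and variance $5/(n-2)$ in model 1, and mean $-1$ and variance $2/(n-3)$ in model 2. Both risks are at least $n$, whereas the equally weighted average has bounded risk.

For fixed $n$, the other training samples contribute $o(1)$ to each risk as $\pi\to0$. Indeed, given the values of $s$, twice the squared distance from either column of $\X_2$ to the span of the other stochastically dominates $\chi^2_{n-1}$. So the pseudo-inverses of $\X_1$ and $\X_2$ have fourth moments bounded uniformly in these values. By the Cauchy--Schwarz inequality, the estimated coefficients have uniformly bounded second moments. Choosing $\pi=\pi_n$ small enough gives $G_n\ge cn$ for an absolute constant $c>0$.

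\section{Conclusion}

The bound of two on the gain of nested MA reflects the fact that, in sample, all models have the same inflation factor. Out of sample, models at well separated scales have weakly correlated errors, and the gains from the scales add up. Formula \eqref{main} gives the exact limit of this effect. We have not determined the sharp constant for designs whose leverages do not concentrate, such as general elliptical designs, or for families that contain interpolating models. The constants in Theorems~\ref{t2}, \ref{t3} and~\ref{t6} have not been optimized.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Write $m^*=m_n^*$ and $r=R_n(m^*)$. We extend $R_n$ to $\mathbb R^M$ as a quadratic form. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $m$ or $\w$.

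\subsection{Proof of Lemma \ref{l1}}

In Setting F the claims follow from $\mathbf P_m\mathbf P_l=\mathbf P_{m\wedge l}$. In Setting R, put
\[
\bm h_m=\X_m(\X_m^\top\X_m)^{-1}\x_{0,m},\qquad \xi_m=\mu_0-\bm h_m^\top\bm\mu,
\]
so that $e_m=\bm h_m^\top\bm\varepsilon-\xi_m$. For $m\le l$ we have $\X_m^\top\bm h_l=\x_{0,m}$, and therefore $\bm h_m^\top\bm h_l=\zeta_m-1$. Thus $\zeta_l-\zeta_m=\|\bm h_l-\bm h_m\|^2\ge0$, which gives the monotonicity claims.

By exchangeability, every diagonal entry of $E(\bm h_l\bm h_m^\top)$ equals $(b_m-1)/n$. Replacing one training vector $\x_i$ by $-\x_i$ changes only the sign of the $i$th coordinates of $\bm h_m$ and $\bm h_l$. So the off-diagonal entries vanish for a symmetric design. Under either alternative in Setting R,
\begin{equation}\label{noise}
E\{(\bm h_m^\top\bm\varepsilon)(\bm h_l^\top\bm\varepsilon)\}=\sigma^2(b_m-1)=V_m.
\end{equation}

Let $u_{i,l}$ be the population residual of model $l$ at observation $i$, and let $\bm u_l=(u_{1,l},\ldots,u_{n,l})^\top$. Then $\xi_l=u_{0,l}-\bm h_l^\top\bm u_l$, while $\xi_m$ equals $u_{0,l}-\bm h_m^\top\bm u_l$ plus a function of $\x_{0,l},\ldots,\x_{n,l}$. Given these vectors, the $u_{i,l}$ are independent with mean zero and variance $B_l$ by Assumption~1. Hence
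\[
E(\xi_m\xi_l)=B_l\,E(1+\bm h_m^\top\bm h_l)=b_mB_l,
\]
where the case $m=l$ supplies the required integrability. The cross terms between $\xi_m$ and $\bm h_l^\top\bm\varepsilon$ vanish by independence, and \eqref{prod} follows. \qed

\subsection{Two Lemmas and Their Proofs}

The constant in the first lemma is the magnitude of the set $\{\log d_i\}\subset\mathbb R$. Its formula is known \citep{lw}; we include a proof.

\begin{alemma}\label{a1}
Let $0<d_1\le\cdots\le d_k$ and $\Gamma(\bm d)=1+\sum_{i<k}(d_{i+1}-d_i)/(d_{i+1}+d_i)$. For every $\bm v\in\mathbb R^k$,
\[
\Big(\sum_iv_i\Big)^2\le\Gamma(\bm d)\sum_{i,j}v_iv_j\frac{d_{i\wedge j}}{d_{i\vee j}},
\]
with equality for some probability vector $\bm v$. Moreover, $\Gamma(\bm d)\le1+\frac12\log(d_k/d_1)$.
\end{alemma}

\begin{proof}
Put $z_i=1/d_i$, $z_{k+1}=0$ and $U_i=\sum_{j\le i}v_jd_j$. Summation by parts gives
\[
\sum_iv_i=\sum_i(z_i-z_{i+1})U_i,\qquad
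\sum_{i,j}v_iv_j\frac{d_{i\wedge j}}{d_{i\vee j}}=\sum_i(z_i^2-z_{i+1}^2)U_i^2.
\]
Since $\Gamma(\bm d)=\sum_{i\le k}(z_i-z_{i+1})/(z_i+z_{i+1})$, the inequality is that of Cauchy--Schwarz. Equality holds for $U_i$ proportional to $1/(z_i+z_{i+1})$. This sequence is positive and non-decreasing, so the corresponding $v_i$ are nonnegative. Finally, $(d_{i+1}-d_i)/(d_{i+1}+d_i)=\tanh\{\frac12\log(d_{i+1}/d_i)\}\le\frac12\log(d_{i+1}/d_i)$.
\end{proof}

\begin{alemma}\label{a2}
Let $0\le v_1\le\cdots\le v_k$, $B_i\ge0$ and $v_i+B_i\ge\rho>0$ for all $i$. For every probability vector $\w$,
\[
\sum_{i,j}w_iw_j(v_{i\wedge j}+B_{i\vee j})\ge\rho-\frac{(v_k\wedge\rho)-(v_1\wedge\rho)}2\ge\frac\rho2.
\]
\end{alemma}

\begin{proof}
Put $\bar v_i=v_i\wedge\rho$. Then $B_i\ge\rho-\bar v_i$, so the sum is at least $\rho-\sum_{i,j}w_iw_j|\bar v_i-\bar v_j|$. If $F$ is the distribution function with mass $w_i$ at $\bar v_i$, the last sum equals $2\int F(1-F)\le(\bar v_k-\bar v_1)/2$.
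\end{proof}

\subsection{Proof of Theorem \ref{t1}}

(i) Since $r\ge V_1$, Lemma~\ref{a2} gives
\[
\frac{R_n(\w)}r\ge1-\frac{(V_M\wedge r)-V_1}{2r}\ge1-\frac{V_M-V_1}{2V_M}=\frac{V_1+V_M}{2V_M}.
\]
For equality, let $\bm\mu$ be a sum over $m\ge2$ of vectors in the range of $\mathbf P_m-\mathbf P_{m-1}$ with squared lengths $V_m-V_{m-1}$. Every model then has risk $V_M$, and equal weights on models $1$ and $M$ give risk $(V_1+V_M)/2$.

\medskip
(ii) and (iii). For $t>1$, put
\[
\gamma(t)=\Gamma(b_1\wedge t,\ldots,b_M\wedge t),\qquad
\psi(t)=\frac{\gamma(t)(t-1)}{t-\gamma(t)}.
\]
By Lemma~\ref{a1}, $1\le\gamma(t)\le1+\frac12\log t<t$. Hence $\psi\le\phi$. Also $b_M>1$, $\gamma(b_M)=\Gamma_n$ and $\psi(b_M)=\overline G_n\ge\Gamma_n$.

If $\sigma^2=0$, then $b_lB_l\ge r$, so $K(m,l)\ge rb_m/b_l$ for $m\le l$. Lemma~\ref{a1} gives $G_n\le\Gamma_n$.

Now let $\sigma^2>0$ and $t_0=1+r/\sigma^2$. We have $\sigma^2+K(m,l)=b_m(\sigma^2+B_l)$ for $m\le l$. The inequalities $R_n(l)\ge r$ and $B_l\ge0$ give $\sigma^2+B_l\ge\sigma^2t_0/(b_l\wedge t_0)$. Therefore
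\[
\sigma^2+K(m,l)\ge\sigma^2t_0\,\frac{b_m\wedge t_0}{b_l\wedge t_0},\qquad m\le l.
\]
By Lemma~\ref{a1},
\begin{equation}\label{low}
R_n(\w_n^*)\ge\sigma^2\{t_0/\gamma(t_0)-1\},\qquad\text{that is,}\qquad G_n\le\psi(t_0).
\end{equation}

We next locate the maximum of $\psi$. This function is continuous and piecewise smooth, and $\psi'$ has the sign of
\begin{equation}\label{sign}
t(t-1)\gamma'-\gamma(\gamma-1).
\end{equation}
For $t<b_1$ we have $\psi=1$. For $t>b_M$ we have $\gamma'=0$, so $\psi$ is non-increasing there. For $b_m<t<b_{m+1}$, put
\[
v=\frac{2t}{t+b_m}\ge1,\qquad s=\frac12\log b_m\ge0.
\]
Then $\gamma(t)=\gamma(b_m)+v-1\le v+s$ and $\gamma'(t)=2b_m/(t+b_m)^2$. Since $(b_m-1)/2\ge s+s^2$ and $v^2\ge2v-1\ge1$,
\begin{align*}
t(t-1)\gamma'(t)&=v^2-v+v^2(b_m-1)/2\\
&\ge v^2-v+(2v-1)s+s^2=(v+s)(v+s-1)\ge\gamma(t)\{\gamma(t)-1\}.
\end{align*}
Thus $\psi$ is non-decreasing on $(1,b_M]$. It follows that
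\[
G_n\le\psi(t_0\wedge b_M)\le\overline G_n\wedge\phi(t_0\wedge b_M).
\]
If $\gamma$ is replaced by $1+s$ with $s=\frac12\log t$, then \eqref{sign} becomes $(e^{2s}-1)/2-s-s^2>0$. This proves that $\phi$ is strictly increasing.

Under \eqref{ext}, $K(m,l)=\sigma^2(b_Mb_m/b_l-1)$ for $m\le l$. Every model has risk $\sigma^2(b_M-1)$, and the equality case of Lemma~\ref{a1} gives $R_n(\w_n^*)=\sigma^2(b_M/\Gamma_n-1)$. Hence $G_n=\overline G_n$. For an innovation design, \eqref{ext} holds for
\[
\mu_0=\sigma\sum_{m=2}^M(b_M/b_{m-1}-b_M/b_m)^{1/2}z_{\nu_m},
\]
which is linear in $\x_0$. \qed

\subsection{Proof of Theorem \ref{t2}}

Write $K(m,l)=b_m(V_m/b_m+B_l)\ge0$ for $m\le l$. As $V_m/b_m$ is non-decreasing,
\begin{equation}\label{across}
K(m,l)\le(b_m/b_l)R_n(l),\qquad m\le l.
\end{equation}
Suppose that a nonnegative vector $\bm v$ is supported on models of one scale $I_j$, all with risk at least $\rho$. On this support, $V_m/b_m+B_m\ge2^{-j-1}\rho$ and $b_m\ge2^j$. Lemma~\ref{a2} therefore gives
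\begin{equation}\label{within}
R_n(\bm v)\ge\frac\rho4\Big(\sum_mv_m\Big)^2.
\end{equation}

For a set $S$ of models, write $w(S)=\sum_{m\in S}w_m$. Discard the nonnegative terms between different scales, and apply \eqref{within} and the Cauchy--Schwarz inequality. For $\w\in\W$ this yields
\begin{equation}\label{harm}
R_n(\w)\ge\frac14\sum_j\rho_jw(I_j)^2\ge\frac14\Big(\sum_{j:\,w(I_j)>0}\frac1{\rho_j}\Big)^{-1}.
\end{equation}
Hence $G_n\le4H_n$.

Conversely, let $J$ be any nonempty set of scales and $H_J=\sum_{j\in J}r/\rho_j$. For $j\in J$, give weight $\omega_j=r/(H_J\rho_j)$ to a best model in $I_j$. If $m\in I_i$, $l\in I_j$ and $i<j$, then $b_m/b_l\le2^{i+1-j}$. By \eqref{across}, the resulting weight vector satisfies
\begin{equation}\label{build}
R_n(\w)\le\sum_{i\in J}\omega_i\Big(\omega_i\rho_i+2\sum_{j\in J,\,j>i}2^{i+1-j}\omega_j\rho_j\Big)\le\frac{5r}{H_J}.
\end{equation}
Taking all scales gives $G_n\ge H_n/5$. \qed

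\subsection{Proof of Theorem \ref{t3}}

Let $\lambda_j=\max_{m\in I_j}g_m^2/\{rR_n(m)\}$, so that $\Lambda_n=\sum_j\lambda_j$. Note that $0\le g_m\le r$.

\medskip\noindent\underline{Upper bound.}
Let $\w=\w_n^*$. Since $K$ is positive semi-definite,
\[
R_n(\w)\ge2\sum_mw_mK(m,m^*)-r\ge r-2\sum_mw_mg_m.
\]
For $0<s<1$ let $S_s=\{m:g_m>sr\}$. If $m\in S_s\cap I_j$, then $\lambda_j>0$ and $R_n(m)\ge s^2r/\lambda_j$. If $S_s$ is nonempty, \eqref{within} and the Cauchy--Schwarz inequality give
\[
r\ge R_n(\w)\ge\sum_{j:\,\lambda_j>0}\frac{s^2r}{4\lambda_j}\,w(S_s\cap I_j)^2\ge\frac{s^2r}{4\Lambda_n}\,w(S_s)^2.
\]
Thus $w(S_s)\le1\wedge(2\sqrt{\Lambda_n}/s)\le(2\sqrt{\Lambda_n}/s)^{1/2}$, and
\[
\frac{\Delta_n}r\le\frac2r\sum_mw_mg_m=2\int_0^1w(S_s)\,ds\le4\sqrt2\,\Lambda_n^{1/4}\le6\Lambda_n^{1/4}.
\]

\noindent\underline{Lower bound.}
If $H_n>10$, Theorem~\ref{t2} gives $\Delta_n/r>1/2$. Assume $H_n\le10$. For every $j$ with $\lambda_j>0$, choose one model $m\in I_j$ attaining $\lambda_j$ and set $v_m=g_m/R_n(m)$. Set all other $v_m$ to zero. Then
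\[
\sum_mv_m\le H_n\le10,\qquad\sum_mv_mg_m=\sum_mv_m^2R_n(m)=r\Lambda_n.
\]
We claim that for chosen models $m\in I_i$ and $l\in I_j$ with $i<j$,
\begin{equation}\label{claim}
v_mv_lK(m,l)\le(b_m/b_l)^{1/2}\,r(\lambda_i+\lambda_j).
\end{equation}
If $B_l\le B_m$, then $K(m,l)\le R_n(m)$. Together with \eqref{across}, this gives $K(m,l)^2\le(b_m/b_l)R_n(m)R_n(l)$, which implies \eqref{claim}.

Suppose instead that $B_l>B_m$. Neither model equals $m^*$, because $g_{m^*}=0$. The order $m<m^*<l$ is impossible: $K(m,m^*)<r\le R_n(m)$ would give $B_{m^*}<B_m<B_l$, and hence $g_l=0$. So $m$ and $l$ lie on the same side of $m^*$. On either side, \eqref{prod} gives $K(m,m^*)\le K(l,m^*)$, that is, $g_l\le g_m$. By \eqref{across},
\[
v_mv_lK(m,l)\le\frac{b_m}{b_l}\,\frac{g_mg_l}{R_n(m)}\le\frac{b_m}{b_l}\,r\lambda_i,
\]
which completes the proof of \eqref{claim}.

Summing \eqref{claim}, we obtain
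\[
R_n(\bm v)\le r\Lambda_n\Big(1+4\sum_{d\ge0}2^{-d/2}\Big)\le15r\Lambda_n.
\]
Let $T=\sum_mv_m/20\le1/2$, and form $\w$ by adding mass $1-T$ at $m^*$ to $\bm v/20$. Then
\begin{align*}
R_n(\w)&=(1-T)^2r+2(1-T)\Big(Tr-\frac{r\Lambda_n}{20}\Big)+\frac{R_n(\bm v)}{400}\\
&\le r-\frac{r\Lambda_n}{20}+\frac{15r\Lambda_n}{400}=r\Big(1-\frac{\Lambda_n}{80}\Big).
\end{align*}
This proves the lower bound. \qed

\subsection{Proof of Theorem \ref{t4}}

Put $\bar n=n+1$, and let $n$ be large, so that $q=\log n>4$.

\medskip\noindent\underline{Step 1: construction of $R_n^\circ$.}
Let $\tilde{\mathbf P}_m$ be the hat matrix of model $m$ on the points $0,\ldots,n$. Put $\tilde{\bm\mu}=(\mu_0,\ldots,\mu_n)^\top$, and let $\hat u_m$ be coordinate $0$ of $(\mathbf I-\tilde{\mathbf P}_m)\tilde{\bm\mu}$. With $\xi_m$ as in Subsection A.1, the Sherman--Morrison formula gives the leave-one-out identities
\[
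1-(\tilde{\mathbf P}_m)_{00}=1/\zeta_m,\qquad\xi_m=\zeta_m\hat u_m.
\]
By exchangeability and nesting, for $m\le l$,
\[
E(\hat u_m\hat u_l)=\bar n^{-1}E\{\tilde{\bm\mu}^\top(\mathbf I-\tilde{\mathbf P}_l)\tilde{\bm\mu}\}=:c_l.
\]
The sequence $c_l$ is non-increasing and lies in $[0,E\mu_0^2]$. Define
\[
\xi_m^\circ=b_m\hat u_m,\qquad e_m^\circ=\bm h_m^\top\bm\varepsilon-\xi_m^\circ,\qquad
R_n^\circ(\w)=E\Big(\sum_mw_me_m^\circ\Big)^2.
\]
Identity \eqref{noise} did not use Assumption~1. So $R_n^\circ$ has product form, with $B_m^\circ=b_mc_m$ in place of $B_m$.

\medskip\noindent\underline{Step 2: one model.}
By exchangeability and Markov's inequality,
\[
\frac2{\bar n}\le1-\frac p{\bar n}=E\frac1{\zeta_M}\le\frac2{b_M}+(2\delta_n)^q.
\]
Since $\delta_n\to0$, it follows that $b_M\le2\bar n$. Also $\hat u_m^2\le\sum_{i=0}^n\mu_i^2$, so $\|\xi_m^\circ\|_4\le2\bar n^{3/2}\|\mu_0\|_4$. H\"older's inequality and interpolation between $L^2$ and $L^4$ give
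\[
\|\xi_m-\xi_m^\circ\|_2\le\delta_n\|\xi_m^\circ\|_{2q/(q-2)}\le\delta_n\|\xi_m^\circ\|_2^{1-4/q}\|\xi_m^\circ\|_4^{4/q}.
\]
In particular, all risks are finite. Put $\tau=(r/n)^{1/2}$. Assumption~3 implies $\|\xi_m^\circ\|_4\le n^{\alpha+3}\tau$. Since $n^{1/q}=e$,
\begin{equation}\label{one}
\|e_m-e_m^\circ\|_2=\|\xi_m-\xi_m^\circ\|_2\le C\delta_n(\|\xi_m^\circ\|_2\vee\tau).
\end{equation}
As $\|\xi_m^\circ\|_2\le\|e_m^\circ\|_2$ and $\|e_m\|_2^2\ge r$, this gives $R_n^\circ(m)\ge r/2$ for all $m$. Therefore
\begin{equation}\label{floor}
R_n^\circ(\w)\ge\sum_mw_m^2R_n^\circ(m)\ge\frac r{2M}\ge\frac{\tau^2}2,\qquad\w\in\W.
\end{equation}

\noindent\underline{Step 3: all weights.}
Let $S=\{m:\|\xi_m^\circ\|_2>\tau\}$, where $\|\xi_m^\circ\|_2=b_m\sqrt{c_m}$. For $m\in S$ we have $\tau/(2\bar n)<\sqrt{c_m}\le n^{(\alpha+1)/2}\tau$. Apply Lemma~\ref{a1} on $S$ with $d_m=c_m^{-1/2}$ and $v_m=w_mb_m\sqrt{c_m}$. This yields
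\[
\Big(\sum_{m\in S}w_m\|\xi_m^\circ\|_2\Big)^2\le C\log n\sum_{m,l\in S}w_mw_lb_mb_lc_{m\vee l}\le C(\log n)R_n^\circ(\w).
\]
Combining this with \eqref{one} and \eqref{floor}, we get
\[
\big|R_n(\w)^{1/2}-R_n^\circ(\w)^{1/2}\big|\le\sum_mw_m\|e_m-e_m^\circ\|_2\le C\delta_n\sqrt{\log n}\,R_n^\circ(\w)^{1/2}.
\]
This is the approximation in (i). Both oracle risks and all the $\rho_j$ change by factors $1+o(1)$, uniformly, when $R_n$ is replaced by $R_n^\circ$. The other claims in (i) follow from Theorems~\ref{t1}--\ref{t3} applied to $R_n^\circ$.

\medskip\noindent\underline{Step 4: proof of (ii).}
Since $E(u_m\x_{0,m})=\bm0$ and observation $0$ is independent of the others, $E(u_m\xi_m)=B_m$. The vector of population residuals differs from $\tilde{\bm\mu}$ by a vector in the range of $\tilde{\mathbf P}_m$. So exchangeability gives $E(u_m\hat u_m)=c_m$, that is, $E(u_m\xi_m^\circ)=B_m^\circ$. By \eqref{one}, with $\eta=C\delta_n\sqrt{b_M}\to0$,
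\[
|B_m-B_m^\circ|\le C\delta_n\sqrt{B_m}\,\big(\sqrt{b_mB_m^\circ}\vee\tau\big)\le\eta\,(B_m+B_m^\circ+\tau^2/b_m).
\]
For $\eta\le1/3$ it follows that $b_m|B_l-B_l^\circ|\le3\eta(b_mB_l^\circ+\tau^2)$ whenever $m\le l$. By \eqref{floor}, replacing the $B_l^\circ$ by the $B_l$ changes $R_n^\circ(\w)$ by at most $9\eta R_n^\circ(\w)$. The last claim follows from the equality computation in Subsection A.3. \qed

\subsection{Proof of Lemma \ref{l2}}

We use three published results. In them, $\bm z$ and the $n\times\nu$ matrix $\mathbf Z$, $\nu\le n$, have iid entries from the distribution in the lemma, and the constants depend only on that distribution.
\begin{itemize}
\item[(a)] For every square matrix $\mathbf D$ and $q\ge1$, $\|\bm z^\top\mathbf D\bm z-\tr\,\mathbf D\|_q\le C(\sqrt q\|\mathbf D\|_F+q\|\mathbf D\|)$. This is the moment form of the Hanson--Wright inequality \citep[Theorem 1.1]{rv13}.
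\item[(b)] For $t>0$, the least singular value satisfies $P\{s_{\min}(\mathbf Z)\le t(\sqrt n-\sqrt{\nu-1})\}\le(Ct)^{n-\nu+1}+e^{-cn}$ \citep[Theorem 1.1]{rv09}.
\item[(c)] The orthogonal projection of $\bm z$ on a fixed subspace of dimension $d$ has density at most $C^d$ \citep[Theorem 1.1]{rv15}.
\end{itemize}

Let $q=\log n$. In both cases of the lemma, $k/q^2\to\infty$. We first show that
\begin{equation}\label{smin}
\|s_{\min}(\mathbf Z)^{-2}\|_q\le\frac{Cn}{(n-\nu)^2},\qquad\nu\le p.
\end{equation}
By (b), $s_{\min}(\mathbf Z)^{-2}\le Cn/(n-\nu)^2$ outside an event of probability at most $2e^{-ck}$. Let $D_j$ be the distance from column $j$ to the span of the other columns. Then $s_{\min}(\mathbf Z)^{-2}\le\tr\{(\mathbf Z^\top\mathbf Z)^{-1}\}=\sum_jD_j^{-2}$. By (c), $P(D_j\le t)\le(Ct)^{n-\nu+1}$, so $\|s_{\min}(\mathbf Z)^{-2}\|_{2q}\le Cn$ once $k\ge8q$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $Cne^{-ck/(2q)}=o(1/n)$ to the $L^q$ norm. This proves \eqref{smin}.

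Fix $m$. Since $\zeta_m$ is invariant under invertible linear maps of the predictors, we may assume $\x_{i,m}=\mathbf U\bm z_i$, where $\mathbf U$ has orthonormal rows. In case (i), $\mathbf U$ can be taken to select the first $\nu_m$ coordinates. Put
\[
\mathbf S=\sum_{i=0}^n\x_{i,m}\x_{i,m}^\top,\qquad
\mathbf S_i=\mathbf S-\x_{i,m}\x_{i,m}^\top,\qquad
\zeta^{(i)}=1+\x_{i,m}^\top\mathbf S_i^{-1}\x_{i,m},
\]
so that $\zeta^{(0)}=\zeta_m$. Let $T=1+\tr\,\mathbf S^{-1}$ and $\Xi=\max_i|\zeta^{(i)}-T|$, and let $\kappa$ be the $L^q$ norm of $\|\mathbf S_0^{-1}\|$.

The leverages sum to $\nu_m$, so the harmonic mean of the $\zeta^{(i)}$ is $\bar b=(n+1)/(n+1-\nu_m)$. This number lies between their minimum and maximum. Hence
\[
|T-\bar b|\le\Xi,\qquad|\zeta_m-\bar b|\le2\Xi.
\]
The Sherman--Morrison formula gives $0\le\tr\,\mathbf S_i^{-1}-\tr\,\mathbf S^{-1}\le\|\mathbf S_i^{-1}\|$, and thus $\|\mathbf S_i^{-1}\|_F^2\le\|\mathbf S_i^{-1}\|(T+\|\mathbf S_i^{-1}\|)$. Apply (a) conditionally on $\mathbf S_i$, with $\mathbf D=\mathbf U^\top\mathbf S_i^{-1}\mathbf U$. The Cauchy--Schwarz inequality and $(n+1)^{1/q}\le C$ then give
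\[
\|\Xi\|_q\le C\big\{(q\kappa\|T\|_q)^{1/2}+q\kappa\big\}.
\]
Here $\|T\|_q\le1+\nu_m\kappa<\infty$ and $\|T\|_q\le\bar b+\|\Xi\|_q$. Solving for $\|\Xi\|_q$, we obtain
\[
\|\zeta_m/\bar b-1\|_q\le C\big\{(q\kappa/\bar b)^{1/2}+q\kappa/\bar b\big\}.
\]
In case (i), \eqref{smin} with $\nu=\nu_m$ gives $\kappa/\bar b\le C/k$. In case (ii), $\mathbf S_0=\mathbf U\mathbf Z^\top\mathbf Z\mathbf U^\top$ with $\mathbf Z$ of size $n\times p$, so $\kappa/\bar b\le\kappa\le Cn/k^2$. In both cases the bound tends to zero uniformly in $m$. Since $b_m=E\zeta_m$, the same bound holds with $\zeta_m/b_m$ on the left, after changing $C$. \qed

\subsection{Proof of Theorem \ref{t5}}

Put $k=n-p$, $\eta=(k^{-1}\log n)^{1/2}$ and $a_m=\sigma^2+B_m$. The $a_m$ are non-increasing. After a lower triangular transformation, we may assume that $\x_0$ is standard Gaussian. Let $\bm\theta_l$ be the population coefficient vector of model $l$, and write $\X_l^+=(\X_l^\top\X_l)^{-1}\X_l^\top$.

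Fix $m\le l$, and let $\mathbf J$ embed $\mathbb R^{\nu_m}$ in $\mathbb R^{\nu_l}$ by appending zeros. Define
\[
\bm u=\bm y-\X_l\bm\theta_l,\qquad
\bm f=\mathbf J\X_m^+\X_l\bm\theta_l-\bm\theta_l,\qquad
\mathbf D=(\mathbf J\X_m^+)^\top\X_l^+.
\]
The vector $\bm u$ has distribution $N(\bm0,a_l\mathbf I)$ and is independent of $\X_l$. The two estimated coefficient vectors differ from $\bm\theta_l$ by $\bm f+\mathbf J\X_m^+\bm u$ and $\X_l^+\bm u$. So the conditional expectation $\hat K(m,l)$ of $e_me_l$ given the training sample satisfies
\[
\sigma^2+\hat K(m,l)=a_l+\bm f^\top\X_l^+\bm u+\bm u^\top\mathbf D\bm u.
\]
Since $\X_l^+\X_m=\mathbf J$, we have $1+\tr\,\mathbf D=1+\|\X_m^+\|_F^2=E(\zeta_m\mid\X_m)$. Also $\|\bm f\|^2$ has the law of $(a_m-a_l)(1+\|\X_m^+\bm g\|^2)$ with an independent standard Gaussian $\bm g$. This is the law of $(a_m-a_l)\zeta_m$.

For $q=\log n$, any random variable $Y$ satisfies $P(|Y|>e^3\|Y\|_q)\le n^{-3}$. By Lemma~\ref{l2}(i), Jensen's inequality and \eqref{smin}, the following bounds therefore hold with probability $1-O(n^{-3})$:
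\[
|1+\tr\,\mathbf D-b_m|\le C\eta b_m,\qquad
\|\bm f\|^2\le Ca_mb_m,\qquad
\|\X_j^+\|^2\le Cb_j/k\quad(j=m,l).
\]
They imply $\|\mathbf D\|_F^2\le Cb_mb_l/k$ and $\|\mathbf D\|^2\le Cb_mb_l/k^2$. Conditionally on $\X_l$, apply the Gaussian tail bound to the linear term and result (a) of Subsection A.6 to the quadratic term. A union bound shows that, with probability $1-O(1/n)$,
\[
|\hat K(m,l)-K(m,l)|\le C\eta\,(a_mb_ma_lb_l)^{1/2}\qquad\text{for all }m,l.
\]
Now use Lemma~\ref{a1} with $d_m=(b_m/a_m)^{1/2}$ and $v_m=w_m(a_mb_m)^{1/2}$. Since $(d_M/d_1)^2\le n(1+n^\alpha)$, on the same event
\[
|L_n(\w)-R_n(\w)|\le C\eta\Big(\sum_mv_m\Big)^2\le C\eta(\log n)\{\sigma^2+R_n(\w)\}\qquad\text{for all }\w\in\W.
\]
By assumption, $\eta\log n\to0$.

Next, $(n-\nu_m)\hat a_m/a_m$ has the $\chi^2_{n-\nu_m}$ distribution, so $\max_m|\hat a_m/a_m-1|=O_p(\eta)$. All terms of $\sigma^2+R_n(\w)=\sum_{m,l}w_mw_lb_{m\wedge l}a_{m\vee l}$ are nonnegative. Hence $C_n(\w)=\{\sigma^2+R_n(\w)\}\{1+O_p(\eta)\}$ uniformly over $\W$. The two uniform approximations give
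\[
\frac{\sigma^2+L_n(\hat\w_n)}{\sigma^2+R_n(\w_n^*)}\xrightarrow{p}1,\qquad
\frac{\sigma^2+\min_mL_n(m)}{\sigma^2+r}\xrightarrow{p}1.
\]
Finally, \eqref{low} gives $R_n(\w_n^*)/\sigma^2\ge t_0/(1+\frac12\log t_0)-1$. This is bounded away from zero because $\liminf t_0>1$. We may therefore remove $\sigma^2$ from both ratios. \qed

\subsection{Proof of Theorem \ref{t6}}

A vector in $\W(N)$ puts mass on at most $N$ scales, so the upper bound follows from \eqref{harm}.

For the lower bound, apply \eqref{build} to the scales that define $H_{n,N}$. This gives $\w\in\W$ with at most $N$ nonzero entries and $R_n(\w)\le5r/H_{n,N}$. The entries with $w_m\ge1/(2N)$ have total mass at least $1/2$. Put $v_m=\lceil2Nw_m\rceil/N$ for these entries and $v_m=0$ for the others. Then $\sum_mv_m\ge1$ and $v_m\le4w_m$. Lowering entries in steps of $1/N$ produces $\w'\in\W(N)$ with $w_m'\le4w_m$ for all $m$. All entries of $K$ are nonnegative, so $R_n(\w')\le16R_n(\w)\le80r/H_{n,N}$. The last claim follows from Theorem~\ref{t2}. \qed

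\end{document}
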